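\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathcal F}
\newcommand{\co}{\operatorname{co}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ind}{\mathbf 1}

\title{A Near-Optimal Reduction to Finitely Many Arms\\ for Adversarial Noisy Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanneke and Wang proved that a reward class is learnable in the adversarial noisy bandit model exactly when the generalized maximin volume $\gamma_\rho$ of its convex hull is positive for all $\rho$. Against adaptive adversaries they replace the arms by finitely many distributions. Their bound on the number of distributions is exponential in $1/\gamma_\rho$, and they ask for the true dependence. We show that a linear number suffices. For every class on every arm space, there are at most $2/\gamma_\rho$ distributions such that each function in the convex hull is maximized by one of them up to error $O(\rho\log^2(2/\gamma_\rho))$. A nearly logarithmic factor in the error is necessary. When only a constant factor may be lost, we locate the exact threshold above which the volume controls the cover. Above it the cover has polynomial size, and each exponent $2,\frac32,\frac43,\dots$ is optimal on an open set of parameters. The proofs rest on a new characterization of learnability: a class is learnable if and only if its functions are nearly subharmonic for Markov kernels of bounded density. This also gives regret $2\rho T+\widetilde O(\sqrt{T/\gamma_\rho})$ against adaptive adversaries, with the optimal constant $2$.
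\end{abstract}

\noindent\textbf{Keywords:} Adversarial Bandits, Learnability, Distribution Covers, Markov Kernels

\section{Introduction}
\label{intro}

In a bandit problem \citep{robbins} a learner repeatedly pulls an arm and sees only that arm's reward. With finitely many arms the problem is well understood, even when an adversary sets the rewards \citep{auer}. The usual way to handle infinitely many arms is to discretize them, using a metric or a linear structure supplied by the application. We study how well one can discretize when no such structure is given.

We work in the model of \citet{hw26}. There is a measurable arm space $\Pi$ and a known class $\F$ of measurable functions $\Pi\to[0,1]$. In round $t$ the adversary picks $f_t\in\F$, the learner pulls $\pi_t$, and the learner observes a reward $r_t\in[0,1]$ with conditional mean $f_t(\pi_t)$. The regret is $\E[\sup_{\pi}\sum_{t\le T}(f_t(\pi)-f_t(\pi_t))]$. We write $R^{\rm obl}_\F(T)$ for its minimax value when the functions are fixed in advance, and $R^{\rm ada}_\F(T)$ when $f_t$ may depend on earlier rounds. A class is \emph{learnable} if the minimax regret is $o(T)$.

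Let $\co(\F)$ be the set of finite convex combinations from $\F$. The \emph{gap function} of $g\in\co(\F)$ is $u_g=\sup g-g$. The generalized maximin volume \citep{hw25} of the convex hull is
\[
\gamma_\rho=\gamma_{\co(\F),\rho}=\sup_{p}\ \inf_{g\in\co(\F)}p(u_g\le\rho),
\]
where $p$ ranges over distributions on $\Pi$. \citet{hw26} proved that $\F$ is learnable, against either kind of adversary, if and only if $\gamma_\rho>0$ for all $\rho>0$. An adaptive adversary can defeat a random sample of arms, so their proof uses the following object.

\begin{definition}[Distribution cover; \citealp{hw26}]
A family of distributions is an $(\alpha,\beta)$-\emph{distribution cover} of $\co(\F)$ if each $g\in\co(\F)$ has $q(u_g\le\alpha)\ge1-\beta$ for some member $q$. We write $N(\alpha,\beta)$ for the least size of such a family.
\end{definition}

The members of a cover serve as the arms of a finite bandit. Averaging them shows that $N(\alpha,\beta)\ge(1-\beta)/\gamma_\alpha$. The upper bound of Hanneke and Wang is
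\begin{equation}
\label{old}
N(\alpha,\beta)\le\exp\Big(\frac{8\log(2/\gamma_\rho)}{\beta\gamma_\rho}\Big),\qquad \rho=\frac{\alpha\beta}{8}.
\end{equation}
Closing this exponential gap is their first open problem, and it is the question of this paper:
\begin{center}
\emph{How many arms does a learnable class really have?}
\end{center}

Other general results on adversarial bandits go through the decision-estimation coefficient. \citet{foster} bound regret by its convexified version and $\log|\Pi|$. \citet{chen} study $1/\gamma_\rho$ under the name fractional covering number and use it in place of $|\Pi|$ for convex stochastic problems. \citet{chenrakhlin} extend the framework to constrained adversaries. These results do not produce covers. The classical rounding of a fractional cover \citep{haussler} costs a VC dimension, which here can be infinite. To our knowledge, \eqref{old} is the only previous upper bound on $N$ in terms of the volume alone.

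Our main result is that the answer is essentially $1/\gamma_\rho$. We write $q(u)=\int u\,dq$.

\begin{theorem}[Covers of linear size]
\label{linear}
There is a universal constant $C$ with the following property. If $\gamma_\rho>0$, then there are distributions $q_1,\dots,q_m$ with $m\le2/\gamma_\rho$ such that
\[
\min_{i\le m}q_i(u_g)\le C\rho\log^2(2/\gamma_\rho)\qquad\text{for all }g\in\co(\F).
\]
In particular, $(1-\beta)/\gamma_\alpha\le N(\alpha,\beta)\le2/\gamma_\rho$ whenever $\alpha\beta\ge C\rho\log^2(2/\gamma_\rho)$.
\end{theorem}

So any algorithm for $m$ arms can be run on $\F$ at an extra cost of $C\rho\log^2(2/\gamma_\rho)$ per round. The factor $\log^2$ cannot be replaced by $o(\log/\log\log)$ (Corollary~\ref{needlog}). If the ratio $\alpha/\rho$ must stay constant, a hierarchy of exponents appears.

\begin{theorem}[Covers at a fixed ratio of scales]
\label{tradeoff}
Let $0<\rho\le\alpha<1$ and $\beta\in(0,1)$, and let $k\ge1$ be an integer. The constants $c,C>0$ below depend only on $\alpha,\beta,\rho,k$.
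\begin{itemize}
\item[(a)] If $\alpha/\rho>1+k/\beta$, then every class has $N(\alpha,\beta)\le C\gamma_\rho^{-(1+1/k)}\log(2/\gamma_\rho)$. Here $C$ depends on $\alpha$ and $\rho$ only through their ratio.
\item[(b)] If $k+1\le\alpha/\rho<k+1+1/\beta$, then for every large $K$ there is a class with $\gamma_\rho\ge1/K$ and $N(\alpha,\beta)\ge cK^{1+1/k}$.
\item[(c)] If $\alpha/\rho<1+1/\beta$, then there are classes with $\gamma_\rho\ge c$ and $N(\alpha,\beta)$ arbitrarily large.
\end{itemize}
The classes in (b) and (c) have finitely many arms.
\end{theorem}

Thus $\alpha/\rho=1+1/\beta$ is the exact threshold for the volume to control the cover, and just above it the worst case is quadratic. The exponent $1+1/k$ is optimal throughout the range $1+k/\beta<\alpha/\rho<k+1+1/\beta$, which is nonempty when $\beta>1-1/k$. For each fixed $\beta$, the optimal exponent is $1+\Theta(\rho/\alpha)$ as $\rho/\alpha\to0$. At the scale used in \eqref{old}, part (a) gives $N(\alpha,\beta)=O_\beta(\gamma_\rho^{-8/7}\log(2/\gamma_\rho))$.

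Both theorems start from the same fact. Positive volume yields a Markov kernel $P$ on the arms, with density at most about $1/\gamma_\rho$, such that $Pf\ge f-\rho$ for all $f\in\F$ at once. Covering the class then becomes a problem about clustering the states of a Markov chain. The kernel can also be used directly by the learner.

\begin{theorem}[Regret against adaptive adversaries]
\label{regret}
If $\gamma_\rho>0$, then
\[
R^{\rm ada}_\F(T)\le2\rho T+5\sqrt{T\log(2/\gamma_\rho)/\gamma_\rho}.
\]
\end{theorem}

Section~\ref{examples} gives examples, one of which shows that the constant $2$ is optimal. Section~\ref{smoothing} constructs the kernel. Sections~\ref{seclinear} and~\ref{secratio} prove Theorems~\ref{linear} and~\ref{tradeoff}. Section~\ref{secregret} proves Theorem~\ref{regret} and a matching lower bound, and Section~\ref{conclusion} lists what remains open. Logarithms are natural unless a base is shown.

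\section{Examples}
\label{examples}

\begin{example}[Finite-arm bandit]
If $\F=[0,1]^K$, then $\gamma_\rho=1/K$ for $\rho<1$. A distribution has expected gap below $1/2$ for at most one of the $K$ single-arm indicators. So the size in Theorem~\ref{linear} is optimal up to the factor $2$.
\end{example}

\begin{example}[Polynomial volume]
Suppose $\gamma_\rho=\Omega(\rho^d)$ for some $d>0$. To reach error $\varepsilon$, the bound \eqref{old} uses $\exp(\mathrm{poly}(1/\varepsilon))$ distributions, which gives adaptive regret $T/\mathrm{polylog}(T)$. Theorem~\ref{linear} uses $\widetilde O(\varepsilon^{-d})$ distributions, and Theorem~\ref{regret} gives regret $\widetilde O(T^{(d+1)/(d+2)})$. These are the familiar bounds for Lipschitz bandits in dimension $d$, obtained without any metric on the arms.
\end{example}

\begin{example}[The constant $2$]
\label{two}
Fix $\theta\in(0,1/2)$. Let $\mathcal S$ consist of the finite unions of half-open rational intervals in $[0,1)$ of total length at least $\theta$, and let $\Pi=[0,1)\sqcup\mathcal S$. For $S\in\mathcal S$ and finite $D\subset[0,1)$, let $f_{S,D}$ equal $1$ at the arm $S$, equal $1/2$ at the points of $S\setminus D$, and vanish elsewhere. Let $\F$ be the class of these functions.

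Given $g\in\co(\F)$, choose $S\in\mathcal S$ maximizing $\lambda=g(S)$. Almost every point of $S$ has gap at most $\max\{\lambda,1/2\}-\lambda/2\le1/2$. Hence $\gamma_{1/2}\ge\theta$.

Now fix a learner and $T$. The adversary cuts $[0,1)$ into $n$ equal cells and puts each in $S$ independently with probability $2\theta$. It plays $f_{S,D}$ with Bernoulli rewards, where $D$ is the set of points pulled so far. Compare this with a game in which each new point of $[0,1)$ pays an independent $\mathrm{Bernoulli}(\theta)$ reward and all other pulls pay $0$. The two games can be coupled to agree unless two distinct pulled points share a cell, or the arm $S$ is pulled, or $S$ has length below $\theta$. The second game does not depend on $n$, and at least $n-T$ cells are never visited. So all three events have probability $o(1)$ as $n\to\infty$. It follows that $R^{\rm ada}_\F(T)\ge(1-\theta)T$, which is $2(1-\theta)\rho T$ for $\rho=1/2$.
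\end{example}

\section{Learnability via smoothing}
\label{smoothing}

Replacing an arm by a spread-out distribution is a known device for continuous arm spaces \citep{bubeck,krishnamurthy}. We show that it is available for every learnable class.

\begin{definition}[Smoothable class]
A class $\F$ is $(\rho,K)$-\emph{smoothable} if there is a distribution $p$ such that every arm $x$ has a distribution $q_x\le Kp$ with $q_x(f)\ge f(x)-\rho$ for all $f\in\F$.
\end{definition}

This condition makes no reference to the convex hull.

\begin{theorem}[Characterization by smoothing]
\label{smooth}
If $K>1/\gamma_\rho$, then $\F$ is $(\rho,K)$-smoothable. If $\F$ is $(\rho,K)$-smoothable, then $\gamma_\alpha\ge(1-\rho/\alpha)/K$ for all $\alpha>\rho$. Consequently, $\F$ is learnable if and only if for every $\rho>0$ it is $(\rho,K)$-smoothable for some finite $K$.
\end{theorem}

\begin{proof}
Choose $p$ with $p(u_g\le\rho)\ge1/K$ for all $g\in\co(\F)$. The set $Q$ of distributions $q\le Kp$, viewed as densities in $L_2(p)$, is convex and weakly compact. Fix $x$ and $f_1,\dots,f_n\in\F$. Suppose the compact convex set
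\[
\{(q(f_i)-f_i(x)+\rho)_{i\le n}:q\in Q\}\subset\mathbb R^n
\]
misses the nonnegative orthant. A separating hyperplane then gives a convex combination $g$ of the $f_i$ with $q(g)<g(x)-\rho$ for all $q\in Q$. This is false for $q=p(\cdot\mid u_g\le\rho)$. So the weakly closed sets $\{q\in Q:q(f)\ge f(x)-\rho\}$ have the finite intersection property, and we take $q_x$ in their intersection.

For the converse, let $g\in\co(\F)$ and choose $x$ with $u_g(x)\le\varepsilon$. By linearity $q_x(u_g)\le\rho+\varepsilon$. Markov's inequality gives $Kp(u_g\le\alpha)\ge q_x(u_g\le\alpha)\ge1-(\rho+\varepsilon)/\alpha$. Let $\varepsilon\to0$. The last assertion follows from the characterization of \citet{hw26} recalled in Section~\ref{intro}.
\end{proof}

To run a Markov chain we need a version that is measurable in $x$.

\begin{lemma}
\label{kernel}
Let $K>1/\gamma_\rho$. There are a distribution $p$ and a Markov kernel $P(x,dy)=\kappa(x,y)p(dy)$, with $\kappa$ jointly measurable and $0\le\kappa\le K$, such that every gap function $u=u_g$, $g\in\co(\F)$, satisfies
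\begin{equation}
\label{star}
p(u\le\rho)\ge1/K\qquad\text{and}\qquad P^tu\le u+t\rho\quad p\text{-a.e., for all }t\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Take $p$ and $q_x$ from the previous proof. The functions $\kappa\in L_2(p\otimes p)$ with $0\le\kappa\le K$ and with almost all rows integrating to $1$ form a convex, weakly compact set. For $f\in\F$ and $\varepsilon>0$, the condition $Pf\ge f-\rho-\varepsilon$ a.e.\ defines a closed convex subset.

Finitely many such conditions can be met together. Partition $\Pi$ into finitely many measurable cells on which each function involved varies by at most the smallest $\varepsilon$ involved. On each cell use the row $dq_x/dp$ of one representative $x$.

By compactness some $\kappa$ meets all the conditions. Choose a version with values in $[0,K]$, and replace the rows that do not integrate to $1$ by the constant $1$. By linearity $Pu\le u+\rho$ a.e. This inequality can be iterated because $P(x,\cdot)\ll p$.
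\end{proof}

We will also use a nearly stationary distribution. For $\theta\in(0,1)$ let $\mu=\theta\sum_{i\ge0}(1-\theta)^ipP^i$. Then
\begin{equation}
\label{mu}
\theta p\le\mu\le Kp,\qquad \mu=\theta p+(1-\theta)\mu P.
\end{equation}

\section{Covers of linear size}
\label{seclinear}

We group arms according to where the chain is likely to have come from. An entropy argument shows that one step of the chain rarely changes this information much. The argument follows the idea of the entropy criterion for the Liouville property \citep{kv,benjamini}. Since one step spreads over $p$-mass at least $1/K$, about $K$ groups suffice. We then show that some group is reached, with constant probability, from a set of nearly optimal arms. By \eqref{star}, such a group is nearly optimal on average.

\begin{proof}[Proof of Theorem~\ref{linear}]
Choose $K>1/\gamma_\rho$ with $\lfloor2K\rfloor=\lfloor2/\gamma_\rho\rfloor$, and apply Lemma~\ref{kernel}. Put $c=1/500$. Let $n$ be the least positive integer such that
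\[
\log M\le2c^2n,\qquad\text{where }\theta=\frac{c^2}{16n}\text{ and }M=\frac{2K}{\theta}.
\]
Each of $n$, $1/\theta$ and $\log M$ is $O(\log(2K))$. Let $\mu$ be as in \eqref{mu}.

\medskip\noindent\emph{Step 1: the cover.}
Add a state $\dagger$ to $\Pi$. From an arm, the chain moves to $\dagger$ with probability $\theta$ and otherwise follows $P$. From $\dagger$, it moves to a sample of $p$ with probability $\theta$ and otherwise stays. By \eqref{mu}, the distribution $\bar\mu=\frac12(\mu+\delta_\dagger)$ is stationary, and all transition densities with respect to $\bar\mu$ are at most $M$. Let $(X_t)$ be the stationary chain. For $t\ge1$ let $\nu_t(y)$ be the law of $X_0$ given $X_t=y$. By Bayes' rule it has a jointly measurable density with respect to $\bar\mu$, bounded by $M$.

Attach two $n$-tuples of distributions to each state:
\[
a(y)=(\nu_1(y),\dots,\nu_n(y)),\qquad b(y)=(\nu_2(y),\dots,\nu_{n+1}(y)).
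\]
Let $\dist$ be the average of the $n$ total variation distances between two tuples. Write $a[A]$ for the average mass that a tuple $a$ gives to a set $A$, so that $|a[A]-b[A]|\le\dist(a,b)$.

For an arm $z$ let $B(z)=\{y\in\Pi:\dist(a(z),b(y))\le1/28\}$. Call $z$ \emph{heavy} if $P(z,B(z))\ge1/2$. A heavy arm has $p(B(z))\ge1/(2K)$. Take a maximal family $z_1,\dots,z_m$ of heavy arms whose sets $B(z_i)$ are disjoint. Then $m\le\lfloor2K\rfloor\le2/\gamma_\rho$. Define disjoint cells
\[
C_i=\{y\in\Pi:\dist(a(z_i),b(y))\le3/28\}\setminus(C_1\cup\dots\cup C_{i-1}),
\]
and let $q_i=\mu(\cdot\mid C_i)$ for the cells of positive measure.

If $z$ is heavy, then $B(z)$ meets some $B(z_i)$. By the triangle inequality, each $y\in B(z)$ therefore lies in a cell. The image of a cell under $b$ has diameter at most $6/28$. Hence
\begin{equation}
\label{cells}
z\text{ heavy},\ y\in B(z)\quad\Longrightarrow\quad y\text{ lies in a cell on which }\dist(a(z),b(\cdot))\le1/4.
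\end{equation}
The construction does not depend on $g$. From now on fix a gap function $u$.

\medskip\noindent\emph{Step 2: a nearly invariant set of good arms.}
Let $w=e^{-2\theta u/\rho}$ on $\Pi$ and $w(\dagger)=0$. Write $w_t=w(X_t)$ and $W=\E w_0$. By \eqref{star} and \eqref{mu}, $W\ge e^{-2\theta}/M\ge1/(2M)$. Jensen's inequality and \eqref{star} give $P^t\sqrt w\ge e^{-\theta t}\sqrt w$ a.e. Therefore
\[
\E\sqrt{w_0w_t}\ge(1-\theta)^te^{-\theta t}W\ge(1-2\theta t)W.
\]
So $\E(\sqrt{w_0}-\sqrt{w_t})^2\le4\theta tW$, while $\E(\sqrt{w_0}+\sqrt{w_t})^2\le4W$. By stationarity and Cauchy--Schwarz, for $t\le n$,
\[
\E(w_0-w_t)_+=\tfrac12\E|w_0-w_t|\le2\sqrt{\theta n}\,W=cW/2.
\]
Let $A_s=\{w>s\}$. Since $\int_0^1\bar\mu(A_s)\,ds=W$ and $1/(4M)\le W/2$,
\[
\int_0^1\frac1n\sum_{t=1}^n\Prob(X_0\in A_s,\,X_t\notin A_s)\,ds\le\frac{cW}2\le c\int_{1/(4M)}^1\bar\mu(A_s)\,ds.
\]
Hence some $A=A_s\subseteq\Pi$ with $s\ge1/(4M)$ has positive measure and satisfies
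\begin{equation}
\label{invariant}
\frac1n\sum_{t=1}^ne_t\le c,\qquad\text{where }e_t=\Prob(X_t\notin A\mid X_0\in A)=\Prob(X_0\notin A\mid X_t\in A).
\end{equation}
The two expressions for $e_t$ agree by stationarity. On $A$ we have $u\le\sigma:=\rho\log(4M)/(2\theta)$.

\medskip\noindent\emph{Step 3: steps from $A$ are short.}
Let $\xi_t=\nu_t(X_t)$ for $1\le t\le n+1$. By the Markov property, $\xi_t$ is the law of $X_0$ given $X_t,\dots,X_{n+1}$. Thus $\E[\xi_t\mid X_{t+1},\dots,X_{n+1}]=\xi_{t+1}$, which implies
\[
\E[\KL(\xi_t\|\xi_{t+1})\mid X_{n+1}]=\E[\KL(\xi_t\|\bar\mu)-\KL(\xi_{t+1}\|\bar\mu)\mid X_{n+1}].
\]
The sum over $t\le n$ telescopes and is at most $\log M$. The inequalities of Pinsker and Jensen give
\[
\E\Big[\frac1n\sum_{t=1}^n\TV(\xi_t,\xi_{t+1})\,\Big|\,X_{n+1}\Big]\le\sqrt{\frac{\log M}{2n}}\le c.
\]
Now use stationarity, the bound $\ind_A(X_t)\le\ind_A(X_{n+1})+\ind\{X_t\in A,X_{n+1}\notin A\}$, and \eqref{invariant}:
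\[
\E[\dist(a(X_0),b(X_1))\ind_A(X_0)]=\frac1n\sum_{t=1}^n\E[\TV(\xi_t,\xi_{t+1})\ind_A(X_t)]\le2c\,\bar\mu(A).
\]
Draw $Z\sim\mu(\cdot\mid A)$ and $Y\sim P(Z,\cdot)$. It follows that $\E\dist(a(Z),b(Y))\le2c/(1-\theta)\le4c$.

\medskip\noindent\emph{Step 4: the cells reached from $A$ have large measure.}
By Markov's inequality, $\Prob(Y\notin B(Z))\le112c$. When $Z$ is not heavy, this event has conditional probability above $1/2$. So with probability at least $1-224c$, the arm $Z$ is heavy and $Y\in B(Z)$. Also $\E[1-a(Z)[A]]=\frac1n\sum_te_t\le c$, so $a(Z)[A]\ge3/4$ with probability at least $1-4c$.

Let $U$ be the union of those cells on which $b(\cdot)[A]\ge1/2$ everywhere. By \eqref{cells}, $\Prob(Y\in U)\ge1-228c\ge1/2$. By \eqref{mu}, $\Prob(Y\in U)\le\mu P(U)/\mu(A)\le2\mu(U)/\mu(A)$. Hence
\begin{equation}
\label{large}
\mu(U)\ge\mu(A)/4.
\end{equation}

\noindent\emph{Step 5: one of these cells is nearly optimal.}
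Let $E_t$ be the event that $X_0\in A$ and none of $X_1,\dots,X_t$ equals $\dagger$. For $y\in\Pi$ put
\[
h(y)=\frac1n\sum_{t=2}^{n+1}\Prob(E_t\mid X_t=y).
\]
Condition on $X_t=y$ and on the last visit to $\dagger$ before $t$ occurring at time $j\le n$. By the Markov property, the probability that $X_0\ne\dagger$ is then
\[
\Prob(X_0\ne\dagger\mid X_j=\dagger)=\Prob(X_j\ne\dagger\mid X_0=\dagger)\le n\theta.
\]
Thus $h\ge b(\cdot)[A]-n\theta\ge1/4$ a.e.\ on $U$. Using \eqref{star},
\[
\frac14\int_Uu\,d\mu\le\int uh\,d\mu=\frac1n\sum_{t=2}^{n+1}(1-\theta)^t\int_AP^tu\,d\mu\le\big(\sigma+(n+1)\rho\big)\mu(A).
\]
By \eqref{large}, the $\mu$-average of $u$ over $U$ is at most $16(\sigma+(n+1)\rho)=O(\rho\log^2(2K))$. The same bound holds for some cell of positive measure in $U$. This proves the first claim, and Markov's inequality gives the upper bound on $N(\alpha,\beta)$.
\end{proof}

\section{Covers at a fixed ratio of scales}
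\label{secratio}

For the upper bound we use randomly chosen rows of $P$. Ball growing, as in \citet{awerbuch}, finds two consecutive level sets of comparable volume. A net with a margin (Lemma~\ref{net} in the appendix) then hits a good row. \citet{alon} recently used such nets to round fractional metric covers in the cube.

\begin{proof}[Proof of Theorem~\ref{tradeoff}(a)]
Decreasing $\alpha$ if necessary, write $\alpha=\rho+k\Delta$ with $\Delta=(1+\varepsilon)\rho/\beta$ and $\varepsilon\in(0,1]$. Apply Lemma~\ref{kernel} with $K=2/\gamma_\rho$. Let $\theta=\varepsilon\rho/(4\alpha)$ and $M=K/\theta$. By \eqref{mu}, $P(z,\cdot)\le M\mu$ and $\mu P\le(1+2\theta)\mu$.

Fix a gap function $u$. The sets $\{u\le\rho+j\Delta\}$, $0\le j\le k$, have $\mu$-measure in $[1/M,1]$. So two consecutive ones, $A=\{u\le s\}$ and $B=\{u\le s+\Delta\}$, satisfy $\mu(B)\le M^{1/k}\mu(A)$.

Let $v=(s-u)_+$. Then $\Delta\ind_{B^c}\le(u-s)_+=u-s+v$. Apply $P$ and integrate over $A$, where $u-s=-v$:
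\[
\Delta\int_AP(z,B^c)\,d\mu(z)\le\rho\mu(A)-\mu(v)+\mu P(v)\le(\rho+2\theta\alpha)\mu(A)=(1+\varepsilon/2)\rho\,\mu(A).
\]
The average of $P(z,B^c)$ over $A$ is therefore at most $(1-\varepsilon/4)\beta$. By Markov's inequality, at least an $\varepsilon/8$ fraction of $A$ has $P(z,B^c)\le(1-\varepsilon/8)\beta$. With $\delta=\varepsilon\beta/8$ and $L=8M^{1/k}/\varepsilon$, this says
\[
\mu\{z:P(z,B)\ge1-\beta+\delta\}\ge\mu(B)/L.
\]

Let $\xi_z=dP(z,\cdot)/d\mu\in L_2(\mu)$. Then $\|\xi_z\|^2\le M$, $P(z,B)=\langle\ind_B,\xi_z\rangle$, and $\|\ind_B\|^2=\mu(B)\ge1/M$. The vectors $\xi_z$ lie in a separable subspace, because $\kappa$ is measurable for the $\sigma$-algebra generated by countably many rectangles. Apply Lemma~\ref{net} with $z\sim\mu$ and $\tau=1-\beta$. It gives $O(H\log H)$ arms $z_i$, where $H=2ML/\delta^2$, such that for every $u$ some $z_i$ has $P(z_i,B)\ge1-\beta$. Since $B\subseteq\{u\le\alpha\}$ and $H=O(K^{1+1/k})$, the rows $P(z_i,\cdot)$ form the required cover.
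\end{proof}

The lower bounds come from a chain that computes an inner product one block at a time, in the pattern of the fast Fourier transform. Its density is about $D^{d-1}$, yet after $d$ steps it has produced $D^d$ nearly uncorrelated distributions. The case $d=1$ is reminiscent of the fact that a transition density need not have one-step small sets \citep{kendall}.

\begin{lemma}
\label{butterfly}
Let $d\ge1$ be an integer and $\eta>0$. Let $0<\alpha<\alpha'\le1$ and $0<\beta<\beta'\le1$ satisfy $0\le\beta'(\alpha'-d\eta)\le\eta$. Let $\ell>5/(\beta'-\beta)$ be prime and let $D$ be a power of $\ell$. There is a convex class on a finite arm space with
\[
\gamma_\rho\ge\frac{1-\eta/\rho}{(d+1)\ell D^{d-1}}\quad\text{for all }\rho>\eta,\qquad\text{and}\qquad N(\alpha,\beta)\ge\Big(1-\frac\alpha{\alpha'}\Big)\frac{D^d}{2\ell}.
\]
\end{lemma}

\begin{proof}
Let $V$ be the coordinate space of size $D$ over $\mathbb F_\ell$, and let $n=D^d$. The arm space is the disjoint union of layers $\Pi_0,\dots,\Pi_d$, each a copy of $V^d\times\mathbb F_\ell$, and a set $S$ of $n$ further arms. From $(v_1,\dots,v_d,s)\in\Pi_{j-1}$, the kernel $P$ draws $y\in V$ uniformly, adds $\langle v_j,y\rangle$ to $s$, replaces $v_j$ by $y$, and moves to $\Pi_j$. From $\Pi_d\cup S$ it moves to a uniform point of $S$. Define
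\[
\F=\{1-u:\ u:\Pi\to[0,1],\ Pu\le u+\eta\}.
\]
If $p$ is the average of the uniform distributions on $\Pi_1,\dots,\Pi_d,S$, then $P(x,\cdot)\le(d+1)\ell D^{d-1}p$. Theorem~\ref{smooth} gives the bound on $\gamma_\rho$.

Now let $q_1,\dots,q_m$ be distributions with $1\le m<(1-\alpha/\alpha')n/(2\ell)$. We construct a function that none of them covers.

For $x=(v,s)\in\Pi_0$, the distribution $P^d(x,\cdot)$ is uniform on $G_x=\{(y,s+\langle v,y\rangle):y\in V^d\}$. When $x$ is uniform, each event $\{\omega\in G_x\}$, $\omega\in\Pi_d$, has probability $1/\ell$. Two such events are either independent or disjoint.

Let $\nu$ be a measure on $\Pi_d$ of mass at most $1$, with atoms $\nu_1\ge\nu_2\ge\cdots$. Let $J$ be the least number such that deleting the $J$ largest atoms leaves mass at most $2/\ell$ on $G_x$. Chebyshev's inequality gives $\Prob(J>j)\le\ell\sum_{i>j}\nu_i^2$. Since $i\nu_i\le1$,
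\[
\E J\le\ell\sum_ii\nu_i^2\le\ell.
\]
Apply this to each measure $\tilde q_i=\sum_{j=0}^d(q_i|_{\Pi_j})P^{d-j}$, where the restrictions are not normalized. We obtain $x_0\in\Pi_0$ and $W\subseteq G_{x_0}$ with
\[
|W|\ge n-m\ell,\qquad\tilde q_i(W)\le2/\ell\quad\text{for all }i.
\]

Next let $\beta''=\beta'-1/\ell$. Consider the polytope of $\phi\in[0,1]^S$ with $\sum_{y\in S}\phi(y)=\beta''n$ and $\int_S\phi\,dq_i=\beta''q_i(S)$ for all $i$. It contains the constant $\beta''$. A vertex has at most $m+1\le n/\ell$ fractional coordinates. Its support $E$ therefore satisfies $|E|\le\beta'n$ and $q_i(E)\ge\beta''q_i(S)$ for all $i$.

For $x\in\Pi_j$ let $h(x)=P^{d-j}(x,W)$, and set
\[
u=\min\{\alpha',\ j\eta+2\alpha'(1-h)\}\ \text{ on }\Pi_j,\qquad u=\alpha'\ \text{ on }E,\qquad u=d\eta\ \text{ on }S\setminus E.
\]
On $\Pi_j$ with $j<d$ we have $Ph=h$, so $Pu\le u+\eta$ by concavity of the minimum. On $\Pi_d\cup S$ we have $u\ge d\eta$ and $Pu\le d\eta+\beta'(\alpha'-d\eta)\le(d+1)\eta$. Thus $1-u\in\F$.

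Since $u(x_0)\le2\alpha'm\ell/n<\alpha'-\alpha$, every arm with $u=\alpha'$ has gap greater than $\alpha$. Outside $S$, the inequality $u<\alpha'$ forces $h>1/2$, and such arms have $q_i$-mass at most $2\tilde q_i(W)\le4/\ell$. Hence, for every $i$,
\[
q_i(u=\alpha')\ge1-q_i(S)-4/\ell+\beta''q_i(S)\ge\beta'-5/\ell>\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tradeoff}(b) and (c)]
Take $d=k+1$ in (b) and $d=1$ in (c). In both cases $0\le\beta(\alpha-d\rho)<\rho$. So Lemma~\ref{butterfly} applies with $\eta$ slightly below $\rho$ and with $\alpha',\beta'$ slightly above $\alpha,\beta$. It gives $\gamma_\rho\ge c'D^{-(d-1)}$ and $N(\alpha,\beta)\ge c'D^d$, with $c'>0$ independent of $D$. For (b), take the largest power $D$ of $\ell$ with $D^k\le c'K$. For (c), let $D\to\infty$.
\end{proof}

\begin{corollary}
\label{needlog}
For every integer $d\ge3$ there are a class and a scale $\rho$ with $\log(2/\gamma_\rho)=O(d\log d)$ such that any $2/\gamma_\rho$ distributions leave some $g$ with $\min_iq_i(u_g)>d\rho/8$.
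\end{corollary}

\begin{proof}
In Lemma~\ref{butterfly} take $\alpha=\beta=1/2$, $\alpha'=\beta'=1$, $\eta=1/d$, $\ell=11$ and $\rho=2/d$. Let $D$ be the least power of $11$ above $2000(d+1)$. Then $2/\gamma_\rho\le44(d+1)D^{d-1}<D^d/44\le N(1/2,1/2)$. So some $g$ has $q_i(u_g)>1/4=d\rho/8$ for all $i$.
\end{proof}

\section{Regret against adaptive adversaries}
\label{secregret}

Algorithm~\ref{alg} treats each row of $P$ as an expert. It is Exp4 \citep{auer} with the implicit exploration of \citet{neu}. Smoothed experts were used in a similar way by \citet{krishnamurthy}, for a kernel given in advance.

\begin{algorithm}[ht]
\caption{Learning $\F$ against adaptive adversaries via a smoothing kernel}
\label{alg}
\KwIn{Scale $\rho$, time horizon $T$}
Set $K=2/\gamma_\rho$ and $\eta=\sqrt{4\log K/(3KT)}$. Take $p,P,\kappa$ from Lemma~\ref{kernel}\;
\For{$t=1,\dots,T$}{
Let $w_t$ be the distribution with $dw_t/dp\propto\exp(-\eta\sum_{s<t}\hat\ell_s)$\;
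Pull $\pi_t\sim w_tP$, which has $p$-density $m_t(y)=\int\kappa(x,y)\,dw_t(x)$, and observe $r_t$\;
Set $\hat\ell_t(x)=(1-r_t)\kappa(x,\pi_t)/(m_t(\pi_t)+\eta K)$\;
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{regret}]
Let $\ell_t=1-f_t$, and let $\E_t$ denote expectation given the past and $f_t$. Since $\pi_t$ has density $m_t$, we have $\E_t[1/m_t(\pi_t)]\le1$. Moreover $w_t(\hat\ell_t)\ge1-r_t-\eta K/m_t(\pi_t)$ and $w_t(\hat\ell_t^2)\le K/m_t(\pi_t)$. Hence
\begin{equation}
\label{moments}
\E_tw_t(\hat\ell_t)\ge\E_t\ell_t(\pi_t)-\eta K,\qquad\E_tw_t(\hat\ell_t^2)\le K.
\end{equation}
Fix $x$ and put $z=\eta(1-r_t)\kappa(x,\pi_t)/m_t(\pi_t)$. Because $\kappa\le K$, we have $\eta\hat\ell_t(x)\le z/(1+z)\le\log(1+z)$. Therefore $\E_te^{\eta\hat\ell_t(x)}\le1+\eta P\ell_t(x)\le e^{\eta P\ell_t(x)}$. By Fubini's theorem,
\[
Z:=p\Big(\exp\Big(\eta\sum_t(\hat\ell_t-P\ell_t)\Big)\Big)\qquad\text{satisfies}\qquad\E Z\le1.
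\]

Now fix the outcome of the game. Let $g=\frac1T\sum_tf_t$ and $q=p(\cdot\mid u_g\le\rho)$. By \eqref{star}, $q(Pu_g)\le2\rho$, that is,
\begin{equation}
\label{comparator}
q\Big(\sum_tP\ell_t\Big)\le\inf_\pi\sum_t\ell_t(\pi)+2\rho T.
\end{equation}
Since $q\le Kp$, Jensen's inequality gives $q(\phi)\le\log p(e^\phi)+\log K$ for every bounded measurable $\phi$. Apply this to $\phi=-\eta\sum_t\hat\ell_t$ and to $\phi=\eta\sum_t(\hat\ell_t-P\ell_t)$. For the first choice,
\[
\log p(e^\phi)=\sum_t\log w_t(e^{-\eta\hat\ell_t})\le-\eta\sum_tw_t(\hat\ell_t)+\frac{\eta^2}2\sum_tw_t(\hat\ell_t^2).
\]
Adding the two resulting inequalities yields
\[
\sum_tw_t(\hat\ell_t)-q\Big(\sum_tP\ell_t\Big)\le\frac{2\log K+\log Z}\eta+\frac\eta2\sum_tw_t(\hat\ell_t^2).
\]
Insert \eqref{comparator} and take expectations, using \eqref{moments} and $\E\log Z\le0$. The regret is at most
\[
2\rho T+\frac{2\log K}\eta+\frac32\eta KT=2\rho T+2\sqrt{3KT\log K}.\qedhere
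\]
\end{proof}

The volume alone does not determine the regret of every class, because poor arms can reveal where the good ones are. It does so once the rewards may pass through an unknown convex link. Let $\F^\sharp\supseteq\F$ consist of all $[0,1]$-valued functions $\phi\circ g$, where $g\in\co(\F)$ and $\phi:\mathbb R\to\mathbb R$ is convex, nondecreasing and $1$-Lipschitz. For instance, the class of all $[0,1]$-valued $L$-Lipschitz functions on a metric space has $\F^\sharp=\F$. Define
\[
\alpha_T=\inf\{\alpha>0:\alpha^2T\gamma_\alpha\ge1/8\}\in(0,1].
\]

\begin{theorem}
\label{link}
For every class and every $\alpha>0$, we have $\gamma_\alpha/4\le\gamma_{\co(\F^\sharp),2\alpha}\le\gamma_{2\alpha}$. If $T\ge2$ and $\gamma_{\alpha_T/4}<1/8$, then, for a universal constant $C$,
\[
\alpha_TT/12\le R^{\rm obl}_{\F^\sharp}(T)\le R^{\rm ada}_{\F^\sharp}(T)\le C\alpha_TT\sqrt{\log T}.
\]
\end{theorem}

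\begin{proof}
The upper bound on the volume holds because $\F\subseteq\F^\sharp$. For the lower bound assume $\gamma_\alpha>0$, and take $q_x$ from Theorem~\ref{smooth} with $K=2/\gamma_\alpha$. By Jensen's inequality, $q_x(\phi\circ g)\ge\phi(g(x)-\alpha)\ge\phi(g(x))-\alpha$. So $\F^\sharp$ is $(\alpha,K)$-smoothable, and Theorem~\ref{smooth} gives the claim. For $\alpha=2\alpha_T$ we have $1/\gamma_\alpha\le8\alpha^2T$, so Theorem~\ref{regret} gives the upper bound on the regret.

For the lower bound put $\alpha=\alpha_T/4$ and fix a learner. Let $p$ be the law of a uniformly chosen pull when all rewards are $\mathrm{Bernoulli}(1/2)$. There is $g\in\co(\F)$ such that $A=\{u_g\le\alpha\}$ has $p(A)<\min\{1/8,\,1/(8\alpha^2T)\}$. In every round the adversary plays $f=\frac12+(\alpha-u_g)_+\in\F^\sharp$ with Bernoulli rewards.

The function $f$ equals $1/2$ outside $A$ and has supremum $1/2+\alpha\le3/4$. By the chain rule, the relative entropy of the first game with respect to the second is at most $3\alpha^2Tp(A)\le3/8$. By Pinsker's inequality, the expected fraction of pulls in $A$ under $f$ is at most $1/8+\sqrt{3/16}<2/3$. So the regret is at least $\alpha T/3$.
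\end{proof}

\citet{hw26} also asked which regret rates are attained by some class. Theorem~\ref{link} gives all regular rates between $\sqrt T$ and $T$.

\begin{corollary}
\label{rates}
Suppose that $\psi(1)=1$, that $\psi(T)/\sqrt T$ is nondecreasing, and that $\psi(T)/T$ is nonincreasing with limit $0$. Then a single class satisfies
\[
\psi(T)/12\le R^{\rm obl}_\F(T)\le R^{\rm ada}_\F(T)=O(\psi(T)\sqrt{\log T})\qquad\text{for all }T\ge2.
\]
\end{corollary}

\begin{proof}
For $i\ge1$ let $T_i$ be the least $T$ with $16\psi(T)^2/T\ge i$. Put $\varepsilon_i=\psi(T_i)/T_i$, or $\varepsilon_i=0$ if there is no such $T$. On $\Pi=\{0,1,2,\dots\}$, let $\F$ consist of the $[0,1]$-valued functions with $f(i)\le f(0)+\varepsilon_i$ for all $i\ge1$. Then $\F^\sharp=\F$.

The finite set $H_\alpha=\{0\}\cup\{i:\varepsilon_i>\alpha\}$ contains an $\alpha$-optimal arm of every $f\in\F$. The functions $\ind_{\{0\}}$ and $\varepsilon_i\ind_{\{i\}}$ then show that $\gamma_\alpha=1/|H_\alpha|$. We have $|H_\alpha|>16\psi(T)^2/T$ for $\alpha<\psi(T)/T$, and $|H_\alpha|\le17\psi(T)^2/T$ otherwise. Hence $\psi(T)\le\alpha_TT\le2\psi(T)$. Finally $\gamma_\alpha\le1/17$ for all $\alpha<1$, so Theorem~\ref{link} applies.
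\end{proof}

\section{Conclusion and Open Problems}
\label{conclusion}

The inverse maximin volume of the convex hull counts the arms of an adversarial bandit problem, up to a factor $2$ in their number and a squared logarithm in the scale. At a constant ratio of scales the count is polynomial above an exact threshold. Three questions remain.
\begin{itemize}
\item The best factor in the error of Theorem~\ref{linear} lies between $\log/\log\log$ and $\log^2$ of the inverse volume. Is a single logarithm enough?
\item The exponents in Theorem~\ref{tradeoff} match only in the ranges given in Section~\ref{intro}. What is the exact exponent elsewhere, in particular for small $\beta$ and large $\alpha/\rho$?
\item Corollary~\ref{rates} does not treat rates $\psi$ for which $\psi(T)/\sqrt T$ sometimes decreases. Which of these occur, and for which volumes?
\end{itemize}

\appendix
\section{Auxiliary Lemma}

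The next lemma combines double sampling \citep{haussler} with a perceptron-type covering argument \citep{zhang}. We include the proof because we need all values of $\|w\|$ at once.

\begin{lemma}[Nets with a margin]
\label{net}
Let $M,L\ge1$, $\delta\in(0,1)$ and $\tau\in\mathbb R$, and put $H=2ML/\delta^2$. Let $\xi$ be a random vector with values in a separable subspace of a Hilbert space, with $\|\xi\|^2\le M$. Call $w$ \emph{frequent} if
\[
\Prob(\langle w,\xi\rangle\ge\tau+\delta)\ge\max\{\|w\|^2,1/M\}/L.
\]
For some $m=O(H\log H)$, independent copies $\xi_1,\dots,\xi_m$ satisfy, with probability at least $1/2$,
\[
\max_{i\le m}\langle w,\xi_i\rangle\ge\tau\qquad\text{for every frequent }w.
\]
\end{lemma}

\begin{proof}
Projecting $w$ onto the closure of the subspace keeps it frequent and preserves its inner products with $\xi$. The conclusion is a closed condition on $w$. So it suffices to treat a countable dense set of frequent vectors, and all events below are measurable.

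Choose $m=O(H\log H)$ with $m\ge16H\log_2(4m+1)$. For $j\ge1$ let $W_j$ contain the frequent $w$ with $2^{j-1}\le\max\{M\|w\|^2,1\}<2^j$, and put $a_j=2^{j-1}/(ML)$. Let $E_j$ be the event that some $w\in W_j$ has $\langle w,\xi_i\rangle<\tau$ for all $i$.

Draw a second sample of size $m$. Note that $ma_j\ge8$. So, given $E_j$ and a witness $w$, Chebyshev's inequality shows that with probability at least $1/2$, at least $ma_j/2$ of the new points have $\langle w,\cdot\rangle\ge\tau+\delta$.

Fix the $2m$ points and $w\in W_j$, and start from $v=0$. As long as some point $\xi'$ has $|\langle w-v,\xi'\rangle|\ge\delta/2$, add $\pm\delta\xi'/(2M)$ to $v$, with the sign of that inner product. Each step lowers $\|w-v\|^2$ by at least $\delta^2/(4M)$, so there are at most $d_j=2^{j+2}/\delta^2$ steps. The final $v$ belongs to a set of at most $(4m+1)^{d_j}$ vectors that depends only on the unordered points.

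For a witness as above, $\langle v,\cdot\rangle>\tau+\delta/2$ holds at no fewer than $ma_j/2$ points of the second sample and at no point of the first. Swap the $i$th points of the two samples with probability $1/2$, independently for each $i$. For fixed $v$ this pattern has probability at most $2^{-ma_j/2}\le(4m+1)^{-2d_j}$. Hence $\Prob(E_j)\le2(4m+1)^{-d_j}$, and these bounds sum to less than $1/2$.
\end{proof}

\end{document}
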